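\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\st}{\mathop{\text{\normalfont s.t.}}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\osig}{\overline{\sigma}}
\newcommand{\usig}{\underline{\sigma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Overlapping Schwarz Decomposition on Scenario Trees\\ and Other Graphs of Exponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the overlapping Schwarz algorithm for constrained quadratic programs (QPs) on graphs that grow exponentially. Existing analyses weigh the exponential decay of sensitivity against the number of boundary nodes, and this comparison fails on scenario trees. We prove that the unmodified algorithm nevertheless converges, at a rate that is independent of the problem size and exponentially small in the overlap, on every Gromov hyperbolic graph of bounded degree with quasiconvex subdomains. On trees the result holds for every partition into subtrees and is also independent of the branching factor. If $\kappa$ is the condition number of the QP, an overlap of order $\kappa^2\log^2\kappa$ suffices on all trees, and order $\kappa^2$ is necessary. These results use the usual expansion of subdomains by graph distance. If arbitrary expansions are admitted, a size-independent overlap exists for every $\kappa$ if and only if the graph has subexponential growth. We also construct expanders on which the usual expansion fails for every partition into small subdomains. The theory is applied to multistage stochastic control with input bounds.
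\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
The variables and constraints of a large optimization problem often sit on a graph, such as a time line, a mesh, a physical network, or a scenario tree. {\it Overlapping Schwarz} schemes solve such a problem by solving subproblems on overlapping pieces of the graph and exchanging primal-dual boundary values. For linear systems this is the restricted additive Schwarz method \cite{cai1999}, which is known to converge for $M$-matrices \cite{frommer2001}. In optimization, convergence has been derived from {\it exponential decay of sensitivity} \cite{shin2022} for unconstrained QPs \cite{shin2020a}, constrained QPs \cite{shin2020b}, and optimal control problems \cite{na2022,zhao2025}.

The scheme is scalable only if the required overlap $\omega$ stays bounded as the problem grows. Shin, Anitescu, and Zavala \cite{shin2020b} bound the convergence rate by an exponentially small factor times the total coupling across a subdomain boundary. They point out that on scenario trees this bound may blow up for every $\omega$. The more recent analysis of Ni et al.\ \cite{ni2024} assumes polynomial growth and excludes trees for the same reason. Sensitivity does decay in mean square on scenario trees \cite{shin2022b}, but passing to the 2-norm does not remove the difficulty. When a $b$-ary tree is cut into subtrees at given stages, one node can lie on the boundary of $b^{\omega+1}$ subproblems, and its error enters all of them. This growth outweighs the decay of sensitivity unless the problem is very well conditioned.

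This paper settles the case of scenario trees and shows how the answer depends on the geometry of the graph. Let $\kappa$ be the condition number (Assumption \ref{ass:reg}) and let $\rho=e^{-1/(5\kappa)}$ be the decay factor of the sensitivity (Lemma \ref{lem:eds}).
\begin{itemize}
\item On a hyperbolic graph of bounded degree with quasiconvex subdomains, the algorithm contracts with factor $C\omega\rho^\omega$, where $C$ does not depend on the problem size (Theorem \ref{thm:hyp}). The growth of the graph does not enter the exponent.
\item On a tree with connected subdomains, $C$ depends on $\kappa$ alone, and an overlap of order $\kappa^2\log^2\kappa$ suffices (Theorem \ref{thm:tree}). This is optimal up to the logarithms (Theorem \ref{thm:sharp}). On a line, order $\kappa\log\kappa$ is enough.
\item These results expand each subdomain by graph distance. For the arbitrary expansions allowed in \cite{shin2020b}, subexponential growth is necessary as well as sufficient (Theorem \ref{thm:growth}).
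\item On certain expanders, no partition into small subdomains makes expansion by distance converge for all QPs with $\kappa=8$ (Theorem \ref{thm:exp}).
\end{itemize}
The convergence results are global, and they allow the active sets to differ between subproblems and between iterations.

Several ideas come from other areas. On trees and hyperbolic graphs, keeping only the entries of a matrix at distance $r$ increases its norm by a factor $O(r)$ at most \cite{haagerup1979,ozawa2008}. Theorem \ref{thm:hyp} is a counterpart of this fact for nonlinear boundary value problems, and its counting step follows Cannon's argument on cone types \cite{cannon1984}. The gadget in Lemma \ref{lem:amp} is modeled on interaction-free measurement \cite{elitzur1993}. Theorem \ref{thm:exp} was suggested by the divergence of Gaussian belief propagation on some positive definite models \cite{malioutov2006}.

Section \ref{sec:alg} recalls the algorithm, Section \ref{sec:main} proves the results above, and Section \ref{sec:ex} treats a multistage stochastic program.

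{\it Notation}. Throughout, $G=(V,E)$ is a finite connected graph and $\Delta(\cdot,\cdot)$ is the distance between its nodes or node sets. We write $B_r(X):=\{i:\Delta(i,X)\le r\}$ and $N(X):=B_1(X)\setminus X$. Vectors and matrices are partitioned into blocks by nodes. The restrictions to node sets are $v_X$, $M_{X,Y}$, and $M_X:=M_{X,X}$. All norms are 2-norms, $\|v\|_X:=\|v_X\|$, and $\spr$ is the spectral radius.

{\it Setting}. We consider the QP
\begin{equation}\label{eqn:qp}
\min_x\ \tfrac12 x^\top Qx-f^\top x\qquad\st\quad A^{\mathcal E}x=g^{\mathcal E},\quad A^{\mathcal I}x\le g^{\mathcal I},
\end{equation}
where $Q\succeq0$. Every variable and constraint belongs to a node. With $A=(A^{\mathcal E},A^{\mathcal I})$, the blocks $Q_{i,j}$ and $A_{i,j}$ vanish if $\Delta(i,j)>1$. The dimensions of the blocks are arbitrary. Let $z_i=(x_i,\lambda_i)$ collect the primal and dual variables of node $i$, and let $d_i=(f_i,g_i)$ and $H_{i,j}=[Q_{i,j}\ A_{j,i}^\top;\ A_{i,j}\ 0]$. For $U\subseteq V$, $P_U(e)$ denotes the QP with matrices $Q_U,A_U$ and with data $e$ in place of $d_U$.

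%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Overlapping Schwarz Algorithm}\label{sec:alg}
The KKT conditions of \eqref{eqn:qp} consist of one condition per node: $(Hz)_i-d_i$ lies in the normal cone at $z_i$ to the set $\{\lambda^{\mathcal I}_i\ge0\}$. We say that a vector $v$ {\it solves} $U$ if it satisfies this condition at every $i\in U$. Equivalently, $v_U$ is a primal-dual solution of $P_U(d_U-H_{U,V\setminus U}v_{V\setminus U})$. A vector that solves $U$ solves every subset of $U$.

Let $S_U(z)$ be the vector that solves $U$ and equals $z$ outside $U$. It exists and is unique under Assumption \ref{ass:reg} below, and its values on $U$ depend only on $z_{N(U)}$. The solution of the full problem is $z^\dag:=S_V(z)$.

A {\it decomposition} consists of a partition $\{V_k\}$ of $V$ and of expanded subdomains $W_k\supseteq V_k$. It has {\it overlap at least} $\omega\ge1$ if $W_k\supseteq B_\omega(V_k)$ for all $k$. It is {\it standard}, with overlap $\omega$, if $W_k=B_\omega(V_k)$ for all $k$. One iteration of the algorithm of \cite{shin2020b} maps $z$ to $z^+$, where
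\begin{equation}\label{eqn:alg}
z^+_{V_k}=S_{W_k}(z)_{V_k}\qquad\text{for all $k$ in parallel.}
\end{equation}
The algorithm {\it contracts with factor} $\alpha$ if $\|z^+-z^\dag\|\le\alpha\|z-z^\dag\|$ for all $z$. It {\it diverges} if its iterates are unbounded for some initial guess.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{sec:main}
We first state the decay of sensitivity between node sets and derive a convergence criterion from it. We then treat hyperbolic graphs and trees, and finally show that the results cannot be extended in several directions.

\subsection{Preliminaries}
Let $\mathbb D_i:=\{d_i-\sum_{j\in N(i)}H_{i,j}\zeta_j:\ \zeta_j\text{ arbitrary}\}$ be the set of data that node $i$ can receive from its neighbors, and let $\mathbb D_U:=\prod_{i\in U}\mathbb D_i$.

\begin{assumption}\label{ass:reg}
There are constants $0<\usig\le\osig$ such that $\|H\|\le\osig$ and the following hold for all $U\subseteq V$ and $e\in\mathbb D_U$.
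\begin{itemize}
\item[(a)] $P_U(e)$ has a unique primal-dual solution $z^*_U(e)$.
\item[(b)] The principal submatrix of $H_U$ indexed by the primal variables and by the constraints active at $z_U^*(e)$ has no singular value below $\usig$.
\end{itemize}
\end{assumption}
We call such a QP {\it $\kappa$-regular}, where $\kappa:=\osig/\usig$, and we set
\[
\Gamma:=3\kappa,\qquad\rho:=e^{-1/(5\kappa)}.
\]
Assumption \ref{ass:reg} is a version of Assumptions 2 and 4 of \cite{shin2020b}. Here $\osig$ bounds all of $H$, and the sets $\mathbb D_U$ are larger than in \cite{shin2020b}, where only data of the form $d_U-H_{U,V\setminus U}\zeta$ occur. The larger sets are used only for Theorem \ref{thm:tree}. Theorem \ref{thm:hyp}, which already covers trees of bounded degree, does not need them.

The next lemma combines the path-following argument of \cite{shin2020b} with the conjugation of Combes and Thomas \cite{combes1973}.

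\begin{lemma}[Decay of Sensitivity]\label{lem:eds}
Let Assumption \ref{ass:reg} hold and let $U\subseteq V$.
\begin{itemize}
\item[(a)] For $e,e'\in\mathbb D_U$ there is a matrix $M$ such that $z_U^*(e)-z_U^*(e')=M(e-e')$ and $\|M_{X,Y}\|\le(2/\usig)\rho^{\Delta(X,Y)}$ for all $X,Y\subseteq U$.
\item[(b)] Let $v$ and $v'$ solve $U$, and let them agree on $V\setminus U$ except on disjoint sets $Y_1,Y_2,\ldots\subseteq V\setminus U$. Then, for $X\subseteq U$,
\[
\|v-v'\|_X\le\Gamma\sum_t\rho^{\Delta(X,Y_t)}\|v-v'\|_{Y_t}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Consider an active set that occurs on the segment from $e'$ to $e$, and let $K$ be its matrix from Assumption \ref{ass:reg}(b). Applying $K^{-1}$ to the data and padding with zeros gives an affine function on the segment. This function satisfies the KKT conditions on a closed interval, where it equals $z_U^*$. Finitely many such intervals cover the segment. Hence the identity in (a) holds with $M$ a convex combination of padded matrices $K^{-1}$, and it suffices to bound these.

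Let $\mu=1/(5\kappa)$, and let $\Lambda$ multiply block $i$ by $e^{\mu\Delta(i,Y)}$. Split $K=K_{-1}+K_0+K_1$ according to the value of $\Delta(i,Y)-\Delta(j,Y)$ in block $(i,j)$. Each part is a direct sum of submatrices of $K$, so its norm is at most $\osig$. Thus $\|\Lambda K\Lambda^{-1}-K\|\le2\osig\sinh\mu\le\usig/2$. It follows that $\|\Lambda K^{-1}\Lambda^{-1}\|\le2/\usig$, which proves (a).

In (b), the data differ by the sum of the vectors $H_{U,Y_t}(v'-v)_{Y_t}$, which are supported in $B_1(Y_t)$. Apply (a) and use $2\kappa/\rho\le\Gamma$.
\end{proof}

If every node lies in at most $m$ of the boundaries $N(W_k)$, Lemma \ref{lem:eds}(b) gives the contraction factor $\sqrt m\,\Gamma\rho^{\omega+1}$. On trees, $m$ can be exponential in $\omega$. We will instead impose the boundary values in stages. Subproblems whose boundaries agree in the early stages share their intermediate solutions, and each shared solution needs to be counted only once.

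\begin{lemma}[Convergence Criterion]\label{lem:pin}
Let Assumption \ref{ass:reg} hold and let the overlap be at least $\omega$. Suppose that each $N(W_k)$ is partitioned into possibly empty layers $Y_{k,1},\ldots,Y_{k,n}$, put $Y_{k,n+1}=\emptyset$, and assume the following for some $m\ge1$.
\begin{itemize}
\item[(a)] For each $t$ and each node $j$, the sequence $(Y_{k,1},\ldots,Y_{k,t+1})$ takes at most $m$ distinct values as $k$ ranges over the indices with $j\in Y_{k,t}$.
\item[(b)] $\Delta(Y_{k,t},Y_{k,t'})\ge t$ whenever $t'\le t-2$.
\end{itemize}
Then \eqref{eqn:alg} contracts with factor $Cn\rho^{\omega+1}$, where $C=2m\Gamma^2\prod_{t\ge0}(1+2m\Gamma^2\rho^t)$.
\end{lemma}
\begin{proof}
Stage $\tau$ consists of layers $2\tau-1$ and $2\tau$. Let $\mathcal H_\tau$ be the set of distinct sequences $h=(Y_{k,1},\ldots,Y_{k,2\tau})$. Write $Y_t(h)$ for the layers of $h$, $Z(h)$ for their union, and $h^-$ for $h$ without its last stage. Put $u_h:=S_{V\setminus Z(h)}(z)$. For the empty sequence, $u_h=z^\dag$. For the complete sequence of subdomain $k$, $u_h$ agrees with $S_{W_k}(z)$ on $W_k$. For $t$ in stage $\tau$, define
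\[
F_t:=\Big(\sum_{h\in\mathcal H_\tau}\|z-u_{h^-}\|^2_{Y_t(h)}\Big)^{1/2},\qquad\Sigma_t:=F_1+\cdots+F_t.
\]
Both $u_h$ and $u_{h^-}$ solve $V\setminus Z(h)$, and they agree on $Z(h^-)$. Suppose that sets $X_h\subseteq V\setminus Z(h)$ satisfy $\Delta(X_h,Y_t(h))\ge a_t$. Lemma \ref{lem:eds}(b) and Minkowski's inequality give
\begin{equation}\label{eqn:inc}
\Big(\sum_{h\in\mathcal H_\tau}\|u_h-u_{h^-}\|_{X_h}^2\Big)^{1/2}\le\Gamma\sum_{t=2\tau-1}^{2\tau}\rho^{a_t}F_t.
\end{equation}
First let $X_h$ be the union of those $V_k$ whose sequence begins with $h$. Telescoping over the stages yields
\begin{equation}\label{eqn:final}
\|z^+-z^\dag\|\le\Gamma\rho^{\omega+1}\Sigma_n.
\end{equation}

To bound $F_t$, write $z-u_{h^-}=(z-z^\dag)-\sum_{h'}(u_{h'}-u_{h'^-})$, where $h'$ runs over the initial segments of $h$ in $\mathcal H_1,\ldots,\mathcal H_{\tau-1}$. By (a), each node lies in $Y_t(h)$ for at most $m$ sequences $h\in\mathcal H_\tau$. The first term therefore contributes at most $\sqrt m\,\epsilon$ to $F_t$, where $\epsilon:=\|z-z^\dag\|$. For an earlier stage, let $X_{h'}$ be the union of $Y_t(h)$ over all $h$ that extend $h'$. The contribution of that stage is at most $\sqrt m$ times the left side of \eqref{eqn:inc} for these sets.

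If $t$ is even, all layers $t'$ of earlier stages satisfy $t'\le t-2$, and (b) gives
\[
F_t\le\sqrt m\,\epsilon+\sqrt m\,\Gamma\rho^t\Sigma_{t-1}.
\]
If $t$ is odd, there is the additional term $\sqrt m\,\Gamma F_{t-1}$ (with $F_0=0$), and we bound it by the even case. In both cases $F_t\le2m\Gamma\epsilon+2m\Gamma^2\rho^{t-1}\Sigma_{t-1}$. By induction, $\Sigma_n\le2m\Gamma n\epsilon\prod_{t\ge0}(1+2m\Gamma^2\rho^t)$. Now apply \eqref{eqn:final}.
\end{proof}

\subsection{Convergence on Hyperbolic Graphs}
We write $(y|y')_x:=\frac12(\Delta(x,y)+\Delta(x,y')-\Delta(y,y'))$, and $\gamma(t)$ denotes the node reached after $t$ steps along a path $\gamma$.

\begin{definition}[see \cite{bridson1999}]\label{def:hyp}
Let $\delta\ge1$ be an integer.
\begin{itemize}
\item[(a)] $G$ is $\delta$-hyperbolic if any shortest paths $\gamma$ from $x$ to $y$ and $\gamma'$ from $x$ to $y'$ satisfy $\Delta(\gamma(t),\gamma'(t))\le\delta$ for all integers $0\le t\le(y|y')_x$.
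\item[(b)] $X\subseteq V$ is $\delta$-quasiconvex if all shortest paths between nodes of $X$ lie in $B_\delta(X)$.
\end{itemize}
\end{definition}
Trees are $1$-hyperbolic, and their subtrees are $1$-quasiconvex. In a $\delta$-hyperbolic graph, any set that contains a shortest path from some center to each of its nodes is $\delta$-quasiconvex. This covers single nodes, balls, and Voronoi cells of any size.

\begin{theorem}[Convergence on Hyperbolic Graphs]\label{thm:hyp}
Let $G$ be $\delta$-hyperbolic with degrees at most $D$, let every $V_k$ be $\delta$-quasiconvex, and let the QP be $\kappa$-regular. For the standard decomposition with overlap $\omega$, iteration \eqref{eqn:alg} contracts with factor $C\omega\rho^\omega$, where $C$ depends only on $\delta$, $D$, and $\kappa$.
\end{theorem}

The proof uses the familiar fact that a quasiconvex set behaves like one corner of a thin triangle.

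\begin{lemma}\label{lem:thin}
Let $G$ be $\delta$-hyperbolic, let $X$ be $\delta$-quasiconvex, and put $\psi:=\Delta(\cdot,X)$ and $\theta:=14\delta+8$. Let $\gamma_x,\gamma_y$ be shortest paths from $x,y$ to $X$, let $\eta$ be a shortest path from $x$ to $y$, and put $s:=\frac12(\psi(x)+\psi(y)-\Delta(x,y))$.
\begin{itemize}
\item[(a)] $\Delta(\gamma_x(t),\eta(t))\le\theta$ for integers $0\le t\le\psi(x)-\max(s,0)$.
\item[(b)] For integers $0\le a\le s$, the nodes of $\gamma_x$ and $\gamma_y$ at which $\psi=a$ are within distance $\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p,p'\in X$ be the endpoints of $\gamma_x,\gamma_y$. The node of $\gamma_x$ with $\psi=\lfloor(x|p')_p\rfloor$ is within $\delta$ of a shortest path from $p$ to $p'$, hence within $2\delta$ of $X$. Thus $(x|p')_p\le2\delta+1$, and likewise $(y|p)_{p'}\le2\delta+1$. Two applications of Definition \ref{def:hyp}(a) at $p$ give
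\[
\min\{(x|y)_p,(y|p')_p\}\le(x|p')_p+\delta+1\le c:=3\delta+2.
\]
Put $b:=\Delta(y,p)-\psi(y)\ge0$. Then $(x|y)_p=s+b/2$ and $(y|p')_p\ge b/2$. Consequently $(x|y)_p\le\max(s,0)+c$, and $b\le2c$ if $s\ge0$.

It follows that $(p|y)_x=\psi(x)-(x|y)_p\ge\psi(x)-\max(s,0)-c$. Continuing two paths for $c$ further steps increases their distance by at most $2c$, so (a) holds with $\delta+2c$.

For (b), let $\zeta$ be a shortest path from $y$ to $p$. Since $a\le(x|y)_p$, the node of $\gamma_x$ with $\psi=a$ is within $\delta$ of $\zeta(\psi(y)+b-a)$. That node is within $2c$ of $\zeta(\psi(y)-a)$. Since $(p|p')_y\ge\psi(y)-c$, the latter is within $\delta+2c$ of $\gamma_y(\psi(y)-a)$. The total is $2\delta+4c=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
We apply Lemma \ref{lem:pin}, ordering the boundary nodes by their distance $|j|:=\Delta(o,j)$ from a fixed node $o$. Put $R:=\omega+1$. For a given $k$, let
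\[
\psi:=\Delta(\cdot,V_k),\qquad r(j):=\tfrac12\big(|j|+R-\psi(o)\big).
\]
Then $N(W_k)=\{\psi=R\}$, and $r\ge0$ on this set. Assign $j\in N(W_k)$ to layer $1+\lfloor\min(r(j),R)/(2\theta)\rfloor$. There are at most $2\omega$ layers. For the pair $(j,o)$, Lemma \ref{lem:thin} has $s=R-r(j)$, so its part (a) applies up to time $\min(r(j),R)$.

{\it Condition (b).} Let $j\in Y_{k,t}$ and $j'\in Y_{k,t'}$ with $t'\le t-2$. Then $r(j')<R$ and $|j|-|j'|=2(r(j)-r(j'))>4\theta$. Put $t_0:=\lfloor\Delta(j,j')/2\rfloor$ and suppose that $t_0\le r(j')$. By Lemma \ref{lem:thin}(a) for $(j',o)$ and for $(j',j)$, shortest paths from $j'$ to $o$ and to $j$ are within $2\theta$ at time $t_0$. Hence
\[
|j|\le(\Delta(j,j')-t_0)+2\theta+(|j'|-t_0)\le|j'|+2\theta+1,
\]
which is a contradiction. Thus $\Delta(j,j')>2r(j')$. We also have $\Delta(j,j')\ge2(r(j)-r(j'))$. Averaging the two bounds gives $\Delta(j,j')\ge r(j)\ge2\theta(t-1)\ge t$.

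{\it Condition (a).} Fix $j$ and $t$, and consider the indices $k$ with $j\in Y_{k,t}$. Let $x_0$ be the node at time $2\theta(t-1)$ on a fixed shortest path from $j$ to $o$. Put $\Omega:=B_{9\theta}(x_0)$ and $a:=R-2\theta(t+2)$. None of these depends on $k$, and $|\Omega|$ is bounded in terms of $\delta$ and $D$. By Lemma \ref{lem:thin}(a), $x_0$ is within $\theta$ of the node of $\gamma_j$ with $\psi=a+6\theta$. If $a<0$, then $V_k$ meets $\Omega$, so there are at most $|\Omega|$ such indices $k$.

Now let $a\ge0$. Then $2\theta(t-1)\le r(j)<2\theta t$, so $\psi(o)$ takes at most $4\theta$ values. On $\Omega$, the function $\psi$ differs from $a+6\theta$ by at most $10\theta$, so its restriction to $\Omega$ takes at most $(20\theta+1)^{|\Omega|}$ values. It suffices to show that $\psi(o)$ and this restriction determine the first $t+1$ layers. They determine the function $r$ and the function
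\[
\widetilde\psi(i):=\min_{y\in\Omega}\big(\Delta(i,y)+\psi(y)\big)\ge\psi(i).
\]
It therefore suffices to show that $\psi(i)=R$ is equivalent to $\widetilde\psi(i)=R$ for every node $i$ with $r(i)<2\theta(t+1)$.

Let $x$ be the node of $\gamma_o$ with $\psi(x)=a$. Since $a\le R-r(j)$, Lemma \ref{lem:thin}(b) for $(j,o)$ gives $\Delta(x,x_0)\le8\theta$. Hence $B_\theta(x)\subseteq\Omega$. Put $s:=\frac12(\psi(i)+\psi(o)-|i|)$. If $s\ge a$, then $\gamma_i$ meets $\Omega$ by Lemma \ref{lem:thin}(b), and so $\widetilde\psi(i)=\psi(i)$. If $s<a$, Lemma \ref{lem:thin}(a) for $(o,i)$ at time $\psi(o)-a$ gives $\Delta(i,x)\le|i|-\psi(o)+a+\theta$. In that case
\[
\psi(i)\le\widetilde\psi(i)\le\Delta(i,x)+a\le2r(i)-R+2a+\theta<R-3\theta.
\]
The equivalence holds in both cases. Thus Lemma \ref{lem:pin} applies with $m$ depending only on $\delta$ and $D$.
\end{proof}

\subsection{Convergence on Trees}
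The degree of a scenario tree grows with the number of samples per stage. On trees we can remove the dependence on the degree and make the dependence on $\kappa$ explicit.

\begin{theorem}[Convergence on Trees]\label{thm:tree}
There are absolute constants $C,C'$ such that the following holds. Let $G$ be a tree, let every $V_k$ be connected, and let the QP be $\kappa$-regular. For the standard decomposition with overlap $\omega$, iteration \eqref{eqn:alg} contracts with factor
\[
e^{C\kappa\log^2(2\kappa)}\,\omega\rho^\omega .
\]
This factor is at most $e^{-\omega/(10\kappa)}$ if $\omega\ge C'\kappa^2\log^2(2\kappa)$.
\end{theorem}

All estimates below concern differences, so we translate the variables to make $z^\dag=0$. Root the tree at $o$. Let $T_c$ consist of $c$ and its descendants, and let $D_n(c)$ be the set of descendants $n$ generations below $c$. Let $h[c,\xi]$ be the vector on $T_c$ that equals $\xi$ at $c$ and solves $T_c\setminus\{c\}$. Define a nonlinear map $\cP$ by $(\cP y)_o=0$ and $(\cP y)_c=h[p,y_p]_c$, where $p$ is the parent of $c$.

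By uniqueness, $\cP^ny$ equals $h[p,y_p]$ on $D_n(p)$, and it vanishes at depths below $n$. For fixed $n$ the sets $D_n(p)$ are disjoint, so Lemma \ref{lem:eds}(b) gives
\begin{equation}\label{eqn:prop}
\|\cP^ny-\cP^ny'\|\le\Gamma\rho^n\|y-y'\|,\qquad\cP0=0.
\end{equation}
Fix $z$ and define $y^r_i:=S_{B_r(i)}(z)_i$. The next lemma compares a subproblem solution with $\cP y^{r-1}$. Its error terms involve only descendants.

\begin{lemma}\label{lem:step}
Let $X$ be connected with highest node $c$. Let $r\ge1$, $U:=B_r(X)$, and $\varphi:=h[c,(\cP y^{r-1})_c]$. Then
\[
\|S_U(z)-\varphi\|_X\le\Gamma^2\rho^r\big(\|\varphi-z\|_{D_{r-1}(c)}+\|\varphi-z\|_{N(U)\cap T_c}\big).
\]
\end{lemma}
\begin{proof}
If $c=o$, then $\varphi=0$ and Lemma \ref{lem:eds}(b) applies directly. Otherwise let $p$ be the parent of $c$ and put $w:=S_{B_{r-1}(p)}(z)$. Let $v$ equal $\varphi$ on $T_c$ and $w$ elsewhere. Since $w_p=y_p^{r-1}$, the vector $v$ solves $T_c$.

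Both $v$ and $w$ solve $T_c\cap B_{r-1}(p)$. They agree outside $T_c$, and $w=z$ on $D_{r-1}(c)$. The values on this set depend only on those at $p$ and on $D_{r-1}(c)$, so Lemma \ref{lem:eds}(b) gives
\begin{equation}\label{eqn:defect}
\|\varphi_c-w_c\|\le\Gamma\rho^{r-1}\|\varphi-z\|_{D_{r-1}(c)}.
\end{equation}
For $r=1$ this inequality is immediate from $w_c=z_c$.

We have $U\setminus T_c=B_{r-1}(p)\setminus T_c$, so $v$ solves $U\setminus\{p\}$. At $p$ it satisfies the KKT condition with $d_p$ replaced by $d_p+H_{p,c}(\varphi_c-w_c)$. Moreover, $v=z$ on $N(U)\setminus T_c$. Hence $v_U=z_U^*(e')$ for some $e'\in\mathbb D_U$ that differs from the data of $S_U(z)$ by two terms. One is supported at $p$ and has norm at most $\osig\|\varphi_c-w_c\|$. The other is supported at distance $r$ from $X$ and has norm at most $\osig\|\varphi-z\|_{N(U)\cap T_c}$. Lemma \ref{lem:eds}(a) and \eqref{eqn:defect} complete the proof.
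\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
The off-diagonal part of $H$ equals $(H-JHJ)/2$, where $J$ changes the sign of the nodes of odd depth. Its norm is thus at most $\osig$, and Lemma \ref{lem:eds}(a) gives $\eta_0:=\|y^0\|\le\Gamma\|z\|$.

For $r\ge1$, apply Lemma \ref{lem:step} to every $X=\{c\}$. Here $N(U)\cap T_c=D_{r+1}(c)$, and $\varphi=\cP^{n+1}y^{r-1}$ on $D_n(c)$. Summing squares over $c$ and using \eqref{eqn:prop}, we obtain
\[
\eta_r:=\|y^r-\cP y^{r-1}\|\le2\Gamma^2\rho^r\big(\|z\|+\Gamma\rho^r\|y^{r-1}\|\big).
\]
We have $y^r=\cP^ry^0+\sum_{s=1}^r\big(\cP^{r-s}y^s-\cP^{r-s}(\cP y^{s-1})\big)$. By \eqref{eqn:prop}, $\|y^r\|\le\Gamma\rho^r\Sigma_r$, where $\Sigma_r:=\sum_{s=0}^r\rho^{-s}\eta_s$. Therefore $\Sigma_r\le(1+2\Gamma^4\rho^r)\Sigma_{r-1}+2\Gamma^2\|z\|$, and by induction
\begin{equation}\label{eqn:single}
\|y^r\|\le2\Gamma^3\Pi\,(r+1)\rho^r\|z\|,\qquad\Pi:=\prod_{s\ge1}(1+2\Gamma^4\rho^s).
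\end{equation}

Now apply Lemma \ref{lem:step} to $X=V_k$ with $r=\omega$. The highest nodes $c_k$ are distinct, so the sets $D_{\omega-1}(c_k)$ are disjoint. The sets $N(W_k)\cap T_{c_k}$ are disjoint too, because the $(\omega+1)$st ancestor of a node in this set belongs to $V_k$. Lemma \ref{lem:eds}(b) also gives $\|\varphi\|_{T_c}\le2\Gamma\|\varphi_c\|$. Summing squares over $k$ and using \eqref{eqn:prop} and \eqref{eqn:single},
\[
\|z^+\|\le6\Gamma^3\|\cP y^{\omega-1}\|+2\Gamma^2\rho^\omega\|z\|\le14\Gamma^7\Pi\,\omega\rho^\omega\|z\|.
\]
Finally, $\log\Pi\le5\kappa\int_0^\infty\log(1+2\Gamma^4e^{-s})\,ds=O(\kappa\log^2(2\kappa))$. The last claim of the theorem follows from $\log\omega\le\omega/(20\kappa)+\log(20\kappa)$.
\end{proof}

\subsection{Limits of Convergence}
All examples in this subsection have the form
\begin{equation}\label{eqn:ex}
\min_x\ \tfrac\varepsilon2\|x\|^2\qquad\st\quad x=\Phi x,
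\end{equation}
where $0<\varepsilon\le1/2$ and $\|\Phi\|\le1-\varepsilon$. Each equation belongs to the node of the variable on its left side. With $A=I-\Phi$, we have $\|A_U^{-1}\|\le1/\varepsilon$ for all $U$, and up to a permutation $H_U^{-1}=[0\ \ A_U^{-1};\ A_U^{-\top}\ \ {-\varepsilon}A_U^{-\top}A_U^{-1}]$. Thus $\|H\|\le2$ and $\|H_U^{-1}\|\le2/\varepsilon$, so \eqref{eqn:ex} is $(4/\varepsilon)$-regular. Its solution is zero, and its primal Schwarz iterates are determined by the constraints alone.

The next lemma builds a QP in which each subproblem uses the shape of its own boundary to steer an error toward its own subdomain.

\begin{lemma}\label{lem:amp}
Let $T$ be a spanning tree of $G$ with root $o$ and leaf set $\cL$. Suppose that $o$ has one child, that every node has at most two, and that every path from $o$ to a leaf has length $L$ and contains exactly $n$ forks (nodes with two children). At each fork $b$, associate with each child a path starting at $b$ and avoiding $\{o\}\cup\cL$, called its probe. The two probes at $b$ have a common length $q_b$ with $1\le q_b\le q$. Partition $V$ into $\{o\}$, the single leaves, and the remainder $V_*$, and suppose that:
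\begin{itemize}
\item[(a)] $W_*=V$ and $W_o=V\setminus\cL$.
\item[(b)] For $a\in\cL$, the set $W_a$ omits $o$ and contains the rest of the path from $o$ to $a$. At every fork of this path, it contains the probe of the child on the path, but not all of the other probe.
\end{itemize}
If $\varepsilon(28L+70nq)<n$, then \eqref{eqn:alg} diverges for some QP of the form \eqref{eqn:ex}.
\end{lemma}
\begin{proof}
Put $\tau:=1-\varepsilon$. To {\it send} a scalar variable along a walk means to create a new variable at each step, located at the node reached and equal to $\tau$ times the previous variable.

Place one variable $x_o$ at $o$ and send it down $T$. When a variable $\xi$ arrives at a fork $b$, create the three variables $\tau\xi\,(2,1,1)/\sqrt6$ at $b$. Send the first along a walk that stays at $b$ for $2q_b$ steps. Send the second and third to the ends of the first and second probe and back. From the three returning variables $\eta\in\mathbb R^3$, create at $b$ the two variables
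\[
\frac\tau3\begin{bmatrix}2&2&-1\\2&-1&2\end{bmatrix}\eta,
\]
and send them on through the first and second child. Each leaf $a$ receives one variable $x_a$. Send these back up $T$, merging the two arrivals $\xi_1,\xi_2$ at a fork into $\tau(\xi_1+\xi_2)/\sqrt2$. The final step is the equation for $x_o$. Every variable is the output of one rule and an input of one rule, and every rule is $\tau$ times a matrix of norm one. Hence $\|\Phi\|\le\tau$.

Start from $x_o=1$ with all other variables zero. Since $W_*=V$, the iterates stay zero on $V_*$. Consider the subproblem on $W_a$ and a fork on the path to $a$. The probe of the other child passes through a variable fixed at zero, so it returns zero. The returning vector is therefore proportional to $(2,1,0)/\sqrt6$ or $(2,0,1)/\sqrt6$, and the child on the path is sent $\tau^{2q_b+2}\sqrt{2/3}\,\xi$. It follows that $x_a^+=\alpha_ax_o$ with $\alpha_a\ge(2/3)^{n/2}\tau^{L+n(2q+2)}$.

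The subproblem on $W_o$ gives $x_o^+=2^{-n/2}\tau^{L+n}\sum_ax_a$. There are $2^n$ leaves and $\tau\ge e^{-2\varepsilon}$. Two iterations therefore multiply $x_o$ by at least
\[
(4/3)^{n/2}\tau^{2L+5nq}\ge\exp\big(n/7-4\varepsilon L-10\varepsilon nq\big)>1.\qedhere
\]
\end{proof}

\begin{theorem}[Necessary Overlap on Trees]\label{thm:sharp}
For every integer $\omega$ with $\kappa\le\omega\le10^{-6}\kappa^2$, there are a tree with degrees at most three, a partition into connected sets, and a $\kappa$-regular QP for which the standard decomposition with overlap $\omega$ diverges.
\end{theorem}
\begin{proof}
Put $\varepsilon=4/\kappa$, $L=\omega+1$, and $n=q=\lfloor\kappa/560\rfloor$. Let $G=T$ have all its leaves at depth $L$, and let its forks be the nodes of depths $1,\ldots,n$. At a fork of depth $t$, the probe of a child is any downward path of length $t$ through that child. It avoids the leaves because $2n<L$.

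Use the partition of Lemma \ref{lem:amp} and expand it by distance $\omega$. The parts are connected and (a) holds. From a leaf $a$, the root is at distance $\omega+1$. At a fork of depth $t$ above $a$, the probe of the child on the path stays within distance $\omega$ of $a$. The other probe ends at distance $(L-t)+t=\omega+1$. Thus (b) holds. Finally, $70\varepsilon nq\le n/2$ and $28\varepsilon L\le224\cdot10^{-6}\kappa<n/2$.
\end{proof}

We next allow arbitrary expanded subdomains, as in \cite{shin2020b}. Let $\mathcal G$ be a possibly infinite parent graph with degrees at most $D$, and let $\beta(r)$ be the largest number of nodes in a ball of radius $r$. Since $\beta$ is submultiplicative, the growth rate $\nu:=\lim_r r^{-1}\log\beta(r)$ exists and $\beta(r)\ge e^{\nu r}$ for all $r$.

\begin{theorem}[Arbitrary Expansions]\label{thm:growth}
The following are equivalent.
\begin{itemize}
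\item[(a)] $\nu=0$.
\item[(b)] For every $\kappa$ there is an $\omega$ such that \eqref{eqn:alg} converges for every finite connected induced subgraph of $\mathcal G$, every $\kappa$-regular QP on it, and every decomposition with overlap at least $\omega$.
\end{itemize}
\end{theorem}
\begin{proof}
That (a) implies (b) is the usual counting argument. Split $N(W_k)$ according to the distance $r>\omega$ from $V_k$. A node is at distance $r$ from at most $\beta(r)$ of the sets $V_k$. Lemma \ref{lem:eds}(b) therefore gives the contraction factor
\begin{equation}\label{eqn:count}
\Gamma\sum_{r>\omega}\sqrt{\beta(r)}\,\rho^r,
\end{equation}
which tends to zero as $\omega\to\infty$ if $\nu=0$.

Suppose that $\nu>0$. For arbitrarily large $L$, some node $o$ has at least $e^{\nu L/2}$ nodes at distance exactly $L$. Take the paths from $o$ to these nodes in a breadth-first search tree. Give each leaf order zero. Give every other node the largest order among its children, increased by one if that order occurs more than once (the Strahler number). Let $n_0$ be the order of $o$.

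At most one child has the same order as its parent. A leaf is thus determined by the at most $n_0$ steps at which the order drops and by the children chosen at those steps. Hence
\[
e^{\nu L/2}\le\sum_{s\le n_0}\binom Ls D^s\le(eDL/n_0)^{n_0},
\]
and so $n_0\ge cL$ for some $c=c(\nu,D)\in(0,1]$.

By the definition of the order, there is a subtree with leaves at depth $L$, with at most two children per node, and with exactly $n_0$ forks on every path from $o$ to a leaf. Given $\omega$, remove the first fork and the last $\omega+1$ forks on every path by keeping only one child at each. The resulting tree $T$ has $n=n_0-\omega-2\ge cL/2$ forks per path if $L$ is large. Its forks have depths between $1$ and $L-\omega-2$.

Let $G$ be induced by the nodes of $T$, and let each probe be the edge to the corresponding child. Choose $W_*$ and $W_o$ as in Lemma \ref{lem:amp}(a). Let $W_a$ consist of $B_\omega(a)$ and the path from $o$ to $a$, without $o$. All nodes of $B_\omega(a)$ have depth at least $L-\omega$. Hence the overlap is at least $\omega$, and Lemma \ref{lem:amp}(b) holds. The lemma applies with $q=1$ and $\varepsilon=c/200$. Thus (b) fails for $\kappa=800/c$.
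\end{proof}

On a line, \eqref{eqn:count} shows that an overlap of order $\kappa\log(2\kappa)$ suffices. By Theorems \ref{thm:tree} and \ref{thm:sharp}, branching raises this to $\kappa^2$, up to logarithms, whatever the branching factor. Theorem \ref{thm:growth} explains why the bound of \cite{shin2020b} deteriorates on scenario trees. That bound depends on the decomposition only through $\omega$, and no such bound can prove size-independent convergence there for all $\kappa$.

On general graphs one might hope to avoid divergence by choosing the partition well. For standard decompositions this is impossible.

\begin{theorem}[Divergence on Expanders]\label{thm:exp}
There is a constant $D$ such that, for every integer $s\ge1$, some graph with degrees at most $D$ has the following property. For every partition into sets of at most $s$ nodes and every $1\le\omega\le s$, there is an $8$-regular QP for which the standard decomposition has an iteration matrix of spectral radius at least $2^\omega$.
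\end{theorem}
\begin{proof}
Fix a prime $p>3600$ with $p\equiv1\pmod4$. By \cite{lps1988} there are connected non-bipartite $(p+1)$-regular graphs of arbitrarily large girth whose nontrivial eigenvalues have modulus at most $2\sqrt p$. Take one, $G_0$, with girth above $8(s+1)s^2$. Let $G$ join the nodes whose distance in $G_0$ is one or two.

Let $\Pi_n$ be the matrix that averages over the non-backtracking walks of length $n$ in $G_0$, and let $J$ be the orthogonal projection onto constants. The standard expression of $\Pi_n$ as a Chebyshev-type polynomial in the adjacency matrix gives $\|\Pi_n-J\|\le(n+1)p^{-n/2}\le2/\sqrt p$ for $n\ge1$. Hence $\Psi:=\frac{\sqrt p}4(\Pi_2-\Pi_1)$ has norm at most one. For complex $|t|\le1/2$, take $\Phi=t\Psi$ and $\varepsilon=1/2$ in \eqref{eqn:ex}. Separating real and imaginary parts gives an $8$-regular QP on $G$.

Put $R:=\omega+1$. The rows in $V_k$ of the primal iteration matrix $E(t)$ are those of $(I-t\Psi_{W_k})^{-1}t\Psi_{W_k,V\setminus W_k}$. Leaving $W_k$ from $V_k$ takes at least $R$ steps, so $t^{-R}E(t)$ is holomorphic for $|t|<1$. Its value $E_0$ at zero has the entries of $\Psi^R$ at the positions $i\in V_k$, $j\notin W_k$, and zeros elsewhere. The spectral radius of a holomorphic matrix function obeys the maximum principle \cite{vesentini1968}. Thus
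\begin{equation}\label{eqn:max}
\spr E(t)\ge2^{-R}\spr E_0\quad\text{for some $|t|=1/2$.}
\end{equation}
Only non-backtracking walks of length $2R-1$ or $2R$ in $G_0$ contribute to $E_0$. Therefore
\[
E_0=c\,(M-M'),\qquad M:=\Pi_{2R}-R\,\Pi_{2R-1},\qquad c:=\Big(\frac{\sqrt p}4\Big)^R\Big(\frac p{p+1}\Big)^{R-1}\ge4^R,
\]
where $M'$ keeps the entries of $M$ with $i\in V_k$ and $j\in W_k$.

Call a directed edge of $G_0$ {\it internal} if it begins a non-backtracking walk of length at most $4R$ between two nodes of the same $V_k$. For fixed $k$, the girth condition implies that there are at most $s^2$ such walks and that they form a forest. All leaves of this forest lie in $V_k$, so its degrees at the nodes of $V_k$ sum to at most $2|V_k|$. Hence there are at most $2|V|$ internal edges. Let $K$ be their adjacency matrix divided by $p+1$. Then $\|K\|\le1$ and $\|KJ\|\le\sqrt{2/p}$, so $\|K\Pi_n\|\le4/\sqrt p$ for $n\ge1$.

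A walk counted by $M'$ can be continued to $V_k$ in at most $2R-2$ further steps. These steps cannot cancel its first edge, which is therefore internal. This gives the entrywise bound $|M'|\le2K(\Pi_{2R-1}+R\,\Pi_{2R-2})$. Consequently
\[
\|E_0/c-(1-R)J\|\le10(R+1)/\sqrt p<(R-1)/2.
\]
Since $J$ is symmetric, the Bauer--Fike theorem and continuity of eigenvalues show that $E_0/c$ has an eigenvalue within $(R-1)/2$ of $1-R$. Thus $\spr E_0\ge4^R/2$, and \eqref{eqn:max} gives $\spr E(t)\ge2^\omega$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multistage Stochastic Example}\label{sec:ex}
Let $G$ be a scenario tree with root $o$, parent map $p(\cdot)$, and node probabilities $\pi_i>0$. With states $s_i$, inputs $u_i$, and $x_i=(s_i,u_i)$, consider
\begin{equation}\label{eqn:sp}
\begin{aligned}
\min_x\ &\sum_{i\in V}\pi_i\big(\tfrac12x_i^\top Q_ix_i-f_i^\top x_i\big)\\
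\st\ &s_o=w_o,\qquad s_i=F_is_{p(i)}+E_iu_{p(i)}+w_i\ \ (i\ne o),\qquad\underline u_i\le u_i\le\overline u_i,
\end{aligned}
\end{equation}
where $\underline u_i<\overline u_i$ componentwise. Suppose that $\gamma I\preceq Q_i\preceq LI$ and $\|F_i\|,\|E_i\|\le L$, where $\gamma>0$ and $L\ge1$. Suppose also that the dynamics are mean-square stable: for some $\alpha\in(0,1)$ and all $i$, $t$, and $\xi$,
\[
\sum_{j\in D_t(i)}(\pi_j/\pi_i)\|F_{j\leftarrow i}\,\xi\|^2\le L^2\alpha^{2t}\|\xi\|^2,
\]
where $F_{j\leftarrow i}$ is the product of the matrices $F$ along the path from $i$ to $j$. Following \cite{shin2022b}, we multiply the variables and constraints of node $i$ by $\sqrt{\pi_i}$. This change of coordinates commutes with \eqref{eqn:alg}, and it turns the squared norm into an expected sum along scenarios.

\begin{proposition}
The scaled problem \eqref{eqn:sp} is $\kappa$-regular, with $\kappa$ depending only on $\gamma$, $L$, and $\alpha$.
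\end{proposition}
\begin{proof}
The scaled dynamics have Jacobian $[I-\mathbf F\ \ {-\mathbf E}]$, where $\mathbf F_{i,p(i)}=(\pi_i/\pi_{p(i)})^{1/2}F_i$ and $\mathbf E$ is defined in the same way. The conditional probabilities of the children of a node sum to one, so $\|\mathbf F\|,\|\mathbf E\|\le L$. This bounds $\|H\|$.

Stability means that $\|\mathbf F^t\|\le L\alpha^t$. The matrix $(\mathbf F_U)^t$ is a submatrix of $\mathbf F^t$ with some block rows set to zero. Hence $\|(I-\mathbf F_U)^{-1}\|\le L/(1-\alpha)$ for every $U$. The input bounds are the same for all $e\in\mathbb D_U$, so $P_U(e)$ is feasible, and it is strongly convex. For any active set, we obtain a right inverse of the active Jacobian by first setting the inputs whose bounds are active and then solving for the states. Its norm is bounded in terms of $L$ and $\alpha$. Together with the bounds on $Q_i$, this gives unique multipliers and a uniform bound on the inverse of the active KKT matrix.
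\end{proof}

Theorem \ref{thm:tree} thus applies to every partition of the scenario tree into subtrees. With a fixed, sufficiently large overlap, the root-mean-square primal-dual error falls by a factor $\epsilon$ within $\lceil10\kappa\log(1/\epsilon)/\omega\rceil$ iterations. Neither the overlap nor this count depends on the horizon, the number of branches, or the probabilities.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
Exponential growth does not prevent overlapping Schwarz from converging with a fixed overlap. On scenario trees, and on hyperbolic graphs of bounded degree with quasiconvex subdomains, the standard algorithm converges with the same exponent as the sensitivity bound. On trees the worst-case overlap is $\kappa^2$ up to logarithms. Decay of sensitivity alone is not enough: arbitrary expansions can fail on every bounded-degree graph of exponential growth, and standard expansions can fail on expanders. Our results retain a uniform regularity assumption on all subproblems, and the constant in Theorem \ref{thm:hyp} has not been optimized. It remains open whether the logarithms in Theorem \ref{thm:tree} are needed, and whether Theorem \ref{thm:sharp} holds with block dimensions independent of $\kappa$.

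\end{document}
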